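# Linear and nonlinear sampling of signals with bounded derivatives: covering versus packing

Claude

*Autonomous unpublished manuscript*

## Abstract

For 1-Lipschitz functions on a compact metric space, the least uniform error attainable from $n$ continuous measurements is known to lie between the packing radius and the covering radius of the space. In dimension $d$, this can leave the number of measurements undetermined by a factor exponential in $d$. We close the gap on every compact space of doubling dimension $d$, up to a factor $1+\delta$ in the error and a factor polynomial in $d$ and $1/\delta$ in the number of measurements. Nonadaptive linear measurements, even random ones, achieve only the covering radius, as point samples do. Continuous nonlinear measurements achieve the packing radius.

On the unit cube with an arbitrary norm, and in the limit of high accuracy, the necessary density of linear measurements is therefore the covering density of the unit ball, and that of continuous measurements is its packing density, both up to polynomial factors in $d$. The same holds for sampling inequalities on signals with bounded derivatives. For the Euclidean norm, nonlinear measurements save a factor of at least $2^{(0.599-o(1))d}$.

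**MSC:** 41A46; 94A20; 52C17; 65D15

**Keywords:** Sampling inequalities; Signals with bounded derivatives; Gelfand width; Manifold width; Sphere packing

## 1 Introduction

For bandlimited signals, the Nyquist rate plays two roles. It is the critical density for stable sampling, and it counts the degrees of freedom per unit volume [1]. Thus replacing samples by more elaborate measurements does not lower the rate. It is natural to ask what remains of this principle when only a derivative bound is known.

Let $(\Omega,\rho)$ be a compact metric space, let $\operatorname{Lip}(f)$ be the Lipschitz constant of $f$, and put

$$H_\gamma=\{f\in C(\Omega):\operatorname{Lip}(f)\le\gamma\|f\|_\infty\},\qquad W=\{f\in C(\Omega):\operatorname{Lip}(f)\le1\}.$$

Yang and Tao [2] studied $H_\gamma$ as a substitute for a bandlimited space, on the unit cube with the maximum metric. They estimated its covering numbers and showed that sufficiently many random points give a sampling inequality. For a general measurement map $A$ with values in $\mathbb R^n$, such an inequality reads

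$$c_1\|f\|_\infty\le |Af|\le c_2\|f\|_\infty\qquad\forall f\in H_\gamma, \tag{1.1}$$

with $c_1,c_2>0$. On the cube, any $L_p$ norm gives the same condition with other constants, since the unit sphere of $H_\gamma$ is compact. The corresponding recovery problem is to find

$$\inf_{A,\Phi}\ \sup_{f\in W}\|f-\Phi(Af)\|_\infty, \tag{1.2}$$

where $A:C(\Omega)\to\mathbb R^n$ and $\Phi:\mathbb R^n\to C(\Omega)$ are continuous. This is the *manifold width* of [3], denoted here by $e_n^{\rm con}$. If $A$ is required to be linear, we write $e_n^{\rm lin}$.

Let $R_n$ be the least radius for which $n$ balls cover $\Omega$. Let $r_n$ be the largest number such that $\Omega$ has $n+1$ points at mutual distances at least $2r_n$. The classical estimates [3–6] are

$$r_n\le e_n^{\rm con}\le e_n^{\rm lin}\le R_n\le 2r_n, \tag{1.3}$$

and point samples attain $R_n$. These estimates are asymptotically exact on a cube when the unit ball of the norm tiles space, as it does for the metric of [2]. In general they leave a factor 2 in the error. Since the error decays like $n^{-1/d}$, this is a factor as large as $2^d$ in the sampling rate.

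Much is known about the orders of widths and sampling errors in fixed dimension [7, 8], and about randomized approximation in high dimension [9]. Cohen, DeVore, Petrova and Wojtaszczyk [10] bounded manifold widths by entropy numbers. Their bound loses a factor 3 in Hilbert spaces and a power of $n$ in general Banach spaces. Aiyer et al. [11] recently identified the optimal scale in the relation between entropy and shattering. To our knowledge, the position of $e_n^{\rm lin}$ and $e_n^{\rm con}$ within (1.3) has remained open, even for the Euclidean norm.

This paper shows that they lie at opposite ends. If $\Omega$ has dimension $d$ in the sense of (2.1) below and $0<\delta\le1$, there is an integer $\kappa\le(2d/\delta)^C$ such that, for every $n$,

$$\frac{R_{\kappa n}}{1+\delta}\le e_n^{\rm lin}\le R_n,\qquad r_{\kappa n}\le e_{\kappa n}^{\rm con}\le(1+\delta)r_n. \tag{1.4}$$

These are Theorems 3.3 and 4.3. The first also holds for nonadaptive random measurements that need to succeed only for each fixed signal. Corollary 4.4 gives the resulting sampling rates for (1.1) and (1.2), up to polynomial factors in $d$. For the Euclidean norm, the exponential order of the nonlinear rate is exactly that of the densest sphere packing. The improvement over (1.3) concerns large $d$; we do not determine exact constants in a fixed dimension.

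The main tool is Theorem 4.2. It converts any finite cover in the maximum norm into a continuous encoding with almost the same error. Its proof combines the Hilbert space argument of [10], Maurey's empirical method [12] and multiplicative weights [13]. Repeated passage to Hilbert space through nonlinear maps was used for other purposes by Naor and Ren [14].

Section 2 fixes notation and estimates covering numbers. Section 3 treats linear measurements. Section 4.1 constructs the nonlinear measurements, and Sect. 4.2 gives sampling rates and examples. Section 5 lists open questions.

## 2 Preliminaries

The letter $C$ denotes absolute constants that may change from line to line. We write $|u|$ for the Euclidean norm, $\#Z$ for cardinality, and $B(x,r)$ for a closed ball in $\Omega$. A set is *$r$-separated* if its mutual distances are at least $r$.

Throughout, $\Omega$ is infinite and compact, and $d\ge1$ is such that

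$$\#Z\le(3R/r)^d\quad\text{whenever $0<r\le R$ and $Z\subset B(x,R)$ is $r$-separated.} \tag{2.1}$$

By comparison of volumes, every compact subset of a $d$-dimensional normed space satisfies (2.1).

For a given $r>0$, define the tent function

$$\phi_z(x)=(r-\rho(x,z))_+ .$$

We recall the proof of (1.3). Take $r=r_n$ and $2r$-separated points $x_0,\dots,x_n$. Then

$$f_a=\sum_{j=0}^n a_j\phi_{x_j}\quad\text{satisfies}\quad \operatorname{Lip}(f_a)\le\|a\|_\infty,\quad \|f_a\|_\infty=r_n\|a\|_\infty. \tag{2.2}$$

The Borsuk–Ulam theorem gives $\|a\|_\infty=1$ with $Af_a=Af_{-a}$, so $e_n^{\rm con}\ge r_n$. Given samples of $f\in W$ on a set $X$, the mean of the envelopes $\max_{z\in X}(f(z)-\rho(x,z))$ and $\min_{z\in X}(f(z)+\rho(x,z))$ is within $\operatorname{dist}(x,X)$ of $f(x)$. Hence $e_n^{\rm lin}\le R_n$. Finally, a maximal set with mutual distances greater than $2r_n$ has at most $n$ points, so $R_n\le2r_n$.

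Dividing $\rho$ by $r_n$ preserves (2.1) and divides all errors by $r_n$. We may thus assume $r_n=1$ when convenient. The next lemma describes each signal through its values on packings that depend on the signal. The first step is Awerbuch's ball growing [15]. The second is a real-valued variant of compression by nets [16].

**Lemma 2.1** *Let $r_n=1$ and $0<\eta\le1$, and let $Z$ be a maximal $\eta$-separated subset of $\Omega$. There are a number $2\le b\le Cd\ln(2d)$, a partition of $Z$ into blocks $Z_i$, points $z_i\in Z_i$, integers $P_i\ge1$ and sets $G_i\subset[-b,b]^{Z_i}$ such that:*

1. *$\sum_iP_i\le2n$ and $Z_i\subset B(z_i,b)$;*
2. *$\#Z_i\le(3b/\eta)^d$ and $\#G_i\le(3b/\eta)^{(d+1)P_i}$;*
3. *for every $f\in W$, the restriction of $f-f(z_i)$ to $Z_i$ is within $1+\eta$ of an element of $G_i$ in the maximum norm.*

*Proof* For $Y\subset Z$, let $P(Y)$ be the largest size of a subset of $Y$ with mutual distances greater than 2. Then $P(Z)\le n$.

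We remove the blocks one at a time. Let $Y$ be the set that remains, choose $z\in Y$, and put $Y_k=Y\cap B(z,2k)$. Let $k\ge0$ be the least integer with $P(Y_{k+1})\le2P(Y_k)$. If $k\ge1$, then

$$2^k\le P(Y_k)\le(3k)^d,$$

so $2k+2\le b:=Cd\ln(2d)$. Take $Y_{k+1}$ as the next block $Z_i$, with $z_i=z$ and $P_i=P(Z_i)$, and call $Y_k$ its core. All remaining points are at distance greater than 2 from this core. Hence the values of $P$ on the cores sum to at most $P(Z)$. This proves 1, and (2.1) bounds $\#Z_i$.

Fix a block and put $h=f-f(z_i)$, so $|h|\le b$ on it. Choose a point $y_1$ at which $h$ is largest, and remove all points of the block within distance 2 of $y_1$. Repeat on the remaining points until none is left. The chosen points $y_j$ have mutual distances greater than 2, so there are at most $P_i$ of them. On the set removed at step $j$,

$$h(y_j)-2\le h\le h(y_j).$$

Round $h(y_j)$ toward zero to a multiple $c_j$ of $\eta$. On that set, let $g$ be $c_j-1$, truncated to $[-b,b]$. Then $|h-g|\le1+\eta$ on $Z_i$.

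The list of pairs $(y_j,c_j)$, padded by repetition to length $P_i$, determines $g$. There are at most $(\#Z_i\cdot3b/\eta)^{P_i}$ such lists. □

We extend functions from $Z$ to $\Omega$ by a fixed continuous partition of unity subordinate to the open balls of radius $\eta$ around the points of $Z$. The resulting linear operator $E$ satisfies

$$\|f-Eg\|_\infty\le\eta+\max_Z|f-g|\qquad(f\in W). \tag{2.3}$$

Fix $o\in\Omega$ and let $W_0=\{f\in W:f(o)=0\}$. Let $\mathcal N(W_0,\varepsilon)$ be the least number of uniform balls of radius $\varepsilon$ covering $W_0$.

**Proposition 2.2** *If $\varepsilon<r_n$, then $\log_2\mathcal N(W_0,\varepsilon)\ge n$. If $\Omega$ is connected and $0<\delta\le1$, then*

$$\log_2\mathcal N\big(W_0,(1+\delta)r_n\big)\le Cnd\ln(2d/\delta).$$

*Proof* At least $n$ of the tents in (2.2) vanish at $o$. Their signed sums give $2^n$ functions at mutual distance $2r_n$.

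For the upper bound, take $r_n=1$ and $\eta=\delta/3$ in Lemma 2.1. The balls $B(z_i,2b)$ cover the connected space $\Omega$. Hence the graph joining centers $z_i$ at distance at most $4b$ has a spanning tree, which we root at a center within $2b$ of $o$.

Round each $f(z_i)$ to a multiple of $\eta$. There are at most $Cb/\eta$ possibilities at the root, and at most $Cb/\eta$ at each other vertex once its parent is fixed. Specify these values and one element of each $G_i$. By (2.3), this determines $f$ to within $1+3\eta$. The logarithm of the number of choices is at most $Cd\ln(3b/\eta)\sum_iP_i$. □

## 3 Stability of linear sampling

We begin with an explicit necessary density for (1.1).

**Proposition 3.1** *Let $\Omega=[0,1]^d$ carry the metric of a norm with unit ball $K$. If*

$$n\le\frac{\gamma^d}{9d\operatorname{vol}K},$$

*then every bounded linear map $A:C(\Omega)\to\mathbb R^n$ vanishes at a nonzero element of $H_\gamma$. Consequently $e_n^{\rm lin}\ge(9dn\operatorname{vol}K)^{-1/d}$ for every $n$.*

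*Proof* Put $\theta=1/(3d)$ and use tents of radius $r=\frac{1+2\theta}{(1-\theta)\gamma}$. Since $(1+\frac3{3d-1})^d\le3$, we have $nr^d\operatorname{vol}K\le\theta$.

The coordinates of $w\mapsto A\phi_w$ span a space $U\subset L_1(\Omega)$ of continuous functions, of dimension $k\le n$. By Auerbach's lemma, $U$ has a basis $u_1,\dots,u_k$ of unit vectors whose coordinate functionals have norm one. Therefore

$$|u(z)|\le\|u\|_{L_1}\sum_i|u_i(z)|\qquad(u\in U).$$

The sum has integral $k$, so it is at most $n$ at some point $z$. The Hahn–Banach theorem gives a function $g$ with $|g|\le n$ and $u(z)=\int gu$ for all $u\in U$. Thus $G=\int_\Omega g(w)\phi_w\,dw$ satisfies $AG=A\phi_z$.

Only $w\in B(x,r)$ contribute to $G(x)$, and only $w\in B(x,r)\cup B(y,r)$ contribute to $G(x)-G(y)$. Hence $\|G\|_\infty\le\theta r$ and $\operatorname{Lip}(G)\le2\theta$. The function $f=\phi_z-G$ lies in the kernel of $A$, and

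$$\operatorname{Lip}(f)\le1+2\theta=\gamma(1-\theta)r\le\gamma f(z).$$

For the last assertion, choose $\gamma$ to give equality in the hypothesis. The functions $\pm f/(\gamma\|f\|_\infty)$ belong to $W$ and have the same measurements. □

We now allow general spaces and random measurements. Let $e_n^{\rm ran}$ be the infimum of all $\varepsilon$ for which there is a random pair $(A_\omega,\Phi_\omega)$, with $A_\omega:C(\Omega)\to\mathbb R^n$ bounded and linear, such that

$$\operatorname{Prob}\big(\|f-\Phi_\omega(A_\omega f)\|_\infty\le\varepsilon\big)\ge\tfrac34\qquad\text{for each }f\in W. \tag{3.1}$$

The decoder need not be continuous. We assume only that $\Phi_\omega(A_\omega f)$ is jointly measurable in $(\omega,f)$. Clearly $e_n^{\rm ran}\le e_n^{\rm lin}$.

We use Lovász's covering theorem [17], combined with linear programming duality. Suppose that a finite set is covered by a family of subsets of size at most $D$, and that at least $m$ of these are needed. Then its points carry nonnegative weights of total at least $m/(1+\ln D)$ such that each member of the family has weight at most 1.

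**Lemma 3.2** *Let $r>0$, $0<\theta\le1$ and $k=\lceil d\log_2(6/\theta)\rceil+2$. If $R_m>(1+2\theta)r$, there is a finite set $Y\subset\Omega$ with $\#Y\ge m/(2k)$ that has at most $k$ points in each ball of radius $r$.*

*Proof* Let $Z$ be a maximal $\theta r$-separated set. For $x\in Z$, put $Z_x=Z\cap B(x,(1+\theta)r)$. By (2.1), each $Z_x$ has at most $D=(6/\theta)^d$ points, and each point lies in at most $D$ of these sets. No $m$ of them cover $Z$, since $R_m>(1+2\theta)r$. As $k\ge1+\ln D$, there are weights $w_z\in[0,1]$ with

$$\sum_{z\in Z}w_z\ge m/k,\qquad \sum_{z\in Z_x}w_z\le1\quad(x\in Z).$$

Select each $z$ independently with probability $w_z$. Discard a selected point if some $Z_x$ containing it has at least $k$ other selected points. Given that the point was selected, this happens with probability at most $D/k!\le D2^{1-k}\le1/2$.

For some outcome, the set $Y$ of surviving points therefore has size at least $m/(2k)$. Each $Z_x$ contains at most $k$ survivors, and every ball of radius $r$ meets $Z$ inside some $Z_x$. □

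The next proof hides one large coordinate among many small random ones, as in lower bounds for sketching the maximum norm [18].

**Theorem 3.3** *Let $\Omega$ satisfy (2.1), and let $0<\delta\le1$. Then*

$$R_m\le(1+\delta)\,e_n^{\rm ran}\qquad\text{whenever}\quad m\ge C\delta^{-2}\big(d\ln(2/\delta)\big)^3n .$$

*Proof* Fix $\varepsilon>0$ and a scheme satisfying (3.1). Put $\theta=\delta/8$ and $r=(1+4\theta)\varepsilon$. Then

$$\frac{1-\theta}{1+2\theta}\,r>\varepsilon,\qquad(1+2\theta)r\le(1+\delta)\varepsilon .$$

Suppose that $R_m>(1+\delta)\varepsilon$, and take $Y$ and $k$ from Lemma 3.2. With $t=k/\theta$ and tents of radius $r$, define

$$U\xi=\frac1{t(1+2\theta)}\sum_{y\in Y}\xi_y\phi_y\qquad(\xi\in\mathbb R^Y).$$

If $\|\xi\|_\infty\le1$, then $t^{-1}\sum_y\xi_y\phi_y$ is bounded by $\theta r$ and has Lipschitz constant at most $2\theta$. Let $\mathbf 1_y$ be the coordinate vector of $y$. The functions $f^\pm=U(\xi\pm t\mathbf 1_y)$ then belong to $W$ and satisfy $\pm f^\pm(y)>\varepsilon$.

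Let $y$ be uniform on $Y$. Let the coordinates of $\xi$ be independent, with density $p(s)=\cos^2(\pi s/2)$ on $[-1,1]$. Take $y,\xi,\omega$ independent, and write $\hat f^\pm$ for the reconstructions. By (3.1),

$$\operatorname{Prob}\big(\hat f^+(y)>0\big)-\operatorname{Prob}\big(\hat f^-(y)>0\big)\ge\tfrac12 . \tag{3.2}$$

Now fix $\omega$ and $y$. Let $\Pi$ be the orthogonal projection onto $(\ker A_\omega U)^\perp$. Its rank is at most $n$, and

$$A_\omega f^\pm=A_\omega U(\xi\pm t\Pi\mathbf 1_y).$$

Since $\int p'=0$ and $\int(p')^2/p=\pi^2$, the Cauchy–Schwarz inequality shows that the joint density $\mathbf p$ of $\xi$ satisfies $\|\partial_u\mathbf p\|_{L_1}\le\pi|u|$. Hence the laws of $\xi\pm t\Pi\mathbf 1_y$ differ by at most $\pi t|\Pi\mathbf 1_y|$ on any event.

We have $\sum_y|\Pi\mathbf 1_y|^2=\operatorname{rank}\Pi\le n$. Averaging over $y$ and $\omega$ therefore bounds the left side of (3.2) by

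$$\pi t\sqrt{\frac n{\#Y}}\le\frac{\pi k}{\theta}\sqrt{\frac{2kn}m}.$$

This is less than $1/2$ when $m>8\pi^2k^3\theta^{-2}n$, a contradiction. □

## 4 Nonlinear approximation algorithm and examples

### 4.1 Continuous encoding and algorithm

The encoding in Lemma 2.1 is discontinuous. A partition of unity would make it continuous, but could need one parameter for each element of $G_i$. We reduce this number to about $\ln\#G_i$. The starting point is the following fact about Euclidean spaces.

**Lemma 4.1** ([10]) *Let $S\subset\mathbb R^N$ be covered by $Q\ge2$ Euclidean balls of radius $\theta$. There are $\ell\le C\ln Q$, a 1-Lipschitz map $J:\mathbb R^N\to\mathbb R^\ell$ and a 2-Lipschitz map $J':\mathbb R^\ell\to\mathbb R^N$ with $|J'(Ju)-u|\le3\theta$ on $S$.*

*Proof* The Johnson–Lindenstrauss lemma maps the centers into $\mathbb R^\ell$, multiplying all distances by factors in $[1/2,1]$. Extend this map and its inverse by Kirszbraun's theorem. The composition is 2-Lipschitz and fixes the centers. □

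**Theorem 4.2** *Let $X\subset\mathbb R^N$ be covered by $M$ balls of radius $\varepsilon$ in the maximum norm, with centers in $[-b,b]^N$, and let $0<\eta\le b$. There are continuous maps $A:\mathbb R^N\to\mathbb R^m$ and $\Phi:\mathbb R^m\to\mathbb R^N$ such that*

$$\sup_{f\in X}\|f-\Phi(Af)\|_\infty\le\varepsilon+2\eta,\qquad m\le C(b/\eta)^6\ln^4(2N)\ln(2M).$$

For our application it is essential that the coefficient of $\varepsilon$ is 1 and that $m$ is linear in $\ln(2M)$.

*Proof* By scaling, assume $b=1$. Let $v_1,\dots,v_M$ be the centers and $V$ their convex hull. For $f\in\mathbb R^N$, let $\bar f$ be the average of the $v_j$ with weights proportional to

$$\Big(\eta+\min_i\|f-v_i\|_\infty-\|f-v_j\|_\infty\Big)_+ . \tag{4.1}$$

The map $f\mapsto\bar f\in V$ is continuous, and $\|f-\bar f\|_\infty\le\varepsilon+\eta$ on $X$. It remains to encode $\bar f$ with error $\eta$.

Identify each $v\in\mathbb R^N$ with $(v,-v)\in\mathbb R^{2N}$, so that its maximum norm is its largest coordinate. Put

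$$\beta=\frac{2\ln(2N)}\eta,\qquad\theta=\frac\eta{52},\qquad T=\Big\lceil\frac{8\beta}\eta\Big\rceil,$$

$$F(h)=\frac1\beta\ln\sum_{i=1}^{2N}e^{\beta h_i},\qquad\nu(h)=\nabla F(h),\qquad\sigma(h)=\big(\sqrt{\nu_i(h)}\big)_{i=1}^{2N}.$$

Here $\nu(h)$ is a probability vector, so $|\sigma(h)|=1$. Differentiation in a direction $u$ gives $\partial_u^2F=\beta\operatorname{Var}_\nu(u)$ and $|\partial_u\sigma|^2=\frac{\beta^2}4\operatorname{Var}_\nu(u)$. Therefore

$$F(h+u)\le F(h)+\langle\nu(h),u\rangle+\frac\beta2\|u\|_\infty^2, \tag{4.2}$$

$$|\sigma(h+u)-\sigma(h)|\le\frac\beta2\|u\|_\infty. \tag{4.3}$$

We first compress the set $S=\sigma(V-V)$. Each $h\in V-V$ is the mean of a random vector of the form $v_i-v_j$, with coordinates in $[-2,2]$. Average

$$k=\lceil2\beta^2\theta^{-2}\ln(4N)\rceil$$

independent copies of this vector. By Hoeffding's inequality, the average differs from $h$ by more than $2\theta/\beta$ in the maximum norm with probability at most $2Ne^{-k\theta^2/(2\beta^2)}\le1/2$. There are at most $M^{2k}$ possible averages. By (4.3), $S$ is covered by that many Euclidean balls of radius $\theta$. Lemma 4.1 supplies maps $J,J'$ with

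$$\ell\le Ck\ln(2M)\le C\eta^{-4}\ln^3(2N)\ln(2M). \tag{4.4}$$

Next we define a continuous map $q:\mathbb R^\ell\to V$. Given $y$, project $J'y$ onto the Euclidean unit ball and square each coordinate, obtaining a vector $w$. Let $q(y)$ be the average of the $v_j$ with weights proportional to $\exp(\theta^{-1}\ln(2M)\langle w,v_j\rangle)$. The entropy of these weights is at most $\ln M$, so

$$\langle w,q(y)\rangle\ge\max_{v\in V}\langle w,v\rangle-\theta .$$

If $y=J\sigma(h)$ with $h\in V-V$, the projected vector is within $3\theta$ of $\sigma(h)$. The Cauchy–Schwarz inequality then gives $\|w-\nu(h)\|_1\le6\theta$. Consequently

$$\big\langle\nu(h),\,v-q(J\sigma(h))\big\rangle\le13\theta\qquad(v\in V,\ h\in V-V). \tag{4.5}$$

The encoder repeatedly compresses its accumulated error, as follows.

> **Algorithm 1** Continuous encoding with error feedback
>
> **Initialize:** Compute $\bar f$ from (4.1). Set $h_0=0$.
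>
> **for** $t=1,\dots,T$ **do**
>
> $\qquad y_t=J\sigma(h_{t-1})$
>
> $\qquad h_t=h_{t-1}+\big(\bar f-q(y_t)\big)/T$
>
> **end for**
>
> **Measurements:** $Af=(y_1,\dots,y_T)$.
>
> **Reconstruction:** $\Phi(y_1,\dots,y_T)=T^{-1}\sum_tq(y_t)$.

Both maps are continuous. Since $V-V$ is convex and contains 0, every $h_t$ belongs to it. By (4.2) and (4.5),

$$F(h_t)\le F(h_{t-1})+\frac{13\theta}T+\frac{2\beta}{T^2}.$$

As $h_T=\bar f-\Phi(Af)$, summation yields

$$\|\bar f-\Phi(Af)\|_\infty\le F(h_T)\le\frac{\ln(2N)}\beta+13\theta+\frac{2\beta}T\le\eta .$$

Finally, $m=T\ell$ satisfies the stated bound by (4.4). □

**Theorem 4.3** *Let $\Omega$ satisfy (2.1), and let $0<\delta\le1$. Then*

$$e_m^{\rm con}\le(1+\delta)\,r_n\qquad\text{whenever}\quad m\ge C\delta^{-6}\big(d\ln(2d/\delta)\big)^{11}n .$$

*Proof* Assume $r_n=1$, and apply Lemma 2.1 with $\eta=\delta/4$. With $L=d\ln(2d/\delta)$, we have

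$$b\le CL,\qquad\ln(2\#Z_i)\le CL,\qquad\ln(2\#G_i)\le CLP_i .$$

For each block, measure $f(z_i)$ and apply Theorem 4.2 to the restriction of $f-f(z_i)$, with $\varepsilon=1+\eta$. This uses at most $C\delta^{-6}L^{11}P_i$ continuous measurements and recovers $f$ on $Z_i$ with error at most $1+3\eta$. By (2.3), extension to $\Omega$ gives error at most $1+4\eta=1+\delta$. The count follows from $\sum_iP_i\le2n$. □

We remark that the scheme is stable uniformly in $n$. Each map used on a block is Lipschitz, with a constant bounded in terms of $\#Z_i$, $\#G_i$, $b$ and $\eta$. These quantities are bounded in terms of $d$ and $\delta$, because $P_i\le\#Z_i$. Each measurement involves one block only. Hence $A$ and $\Phi$ are Lipschitz for the maximum norms, with constants depending only on $d$ and $\delta$.

### 4.2 Sampling rates, examples and discussions

Let $\Omega=[0,1]^d$ carry the metric of a norm with unit ball $K$, and write $v=\operatorname{vol}K$. Let $\Delta$ and $\Theta$ be the optimal densities of packing and covering $\mathbb R^d$ by translates of $K$. It is classical [4, 19] that

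$$nv\,r_n^d\to\Delta,\qquad nv\,R_n^d\to\Theta,\qquad 2^{-d}\le\Delta\le1\le\Theta\le Cd\ln(2d). \tag{4.6}$$

Let $N^{\rm lin}(\gamma)$ be the least $n$ for which (1.1) holds with a bounded linear $A$. Define $N^{\rm hom}(\gamma)$ in the same way, allowing all continuous maps on $H_\gamma$ with $A(tf)=tAf$ for real $t$. Let $D(\gamma)$ be the largest dimension of a linear space contained in $H_\gamma$.

**Corollary 4.4** *Fix $d$ and $K$. As $n\to\infty$, $\gamma\to\infty$ or $\varepsilon\to0$, all limit points of the following quantities satisfy the indicated bounds.*

| Quantity | Lower bound | Upper bound |
|---|---|---|
| $nv(e_n^{\rm lin})^d$ and $v\gamma^{-d}N^{\rm lin}(\gamma)$ | $1/(9d)$ | $\Theta$ |
| $nv(e_n^{\rm ran})^d$ | $\Theta/(Cd^6)$ | $\Theta$ |
| $nv(e_n^{\rm con})^d$, $v\gamma^{-d}N^{\rm hom}(\gamma)$ and $v\gamma^{-d}D(\gamma)$ | $\Delta$ | $Cd^{18}\Delta$ |
| $v\varepsilon^d\log_2\mathcal N(W_0,\varepsilon)$ | $\Delta$ | $Cd\ln(2d)\,\Delta$ |

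*Proof* Take $\delta=1/d$ in Proposition 2.2 and Theorems 3.3 and 4.3, and note that $(1+1/d)^d\le e$. Together with (1.3), (4.6) and Proposition 3.1, this proves the assertions about errors and covering numbers.

By compactness, a continuous homogeneous map satisfies (1.1) exactly when it has no zero on the unit sphere of $H_\gamma$. If $R_n<1/\gamma$, evaluation at the centers of an optimal covering has this property. This bounds $N^{\rm lin}$ from above, and Proposition 3.1 bounds it from below.

If $r_n\ge1/\gamma$, then (2.2) gives $D(\gamma)\ge n+1$. The Borsuk–Ulam theorem gives $D(\gamma)\le N^{\rm hom}(\gamma)$. Finally, suppose that a continuous scheme with $m$ measurements has error less than $1/\gamma$. For $f\in H_\gamma$ of norm one, the functions $\pm f/\gamma$ belong to $W$ and are $2/\gamma$ apart. Hence

$$A(f/\gamma)-A(-f/\gamma)\ne0 .$$

Extending this odd map homogeneously shows that $N^{\rm hom}(\gamma)\le m$. □

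The number $N^{\rm hom}(\gamma)$ is the Krasnoselskii genus of the unit sphere of $H_\gamma$. It counts variational eigenvalues of the quotient $\operatorname{Lip}(f)/\|f\|_\infty$; compare [20, 21]. We recall that related polylogarithmic bounds for the $\mathbb Z_2$-index appear in recent work of Frick, Hosseini and coauthors on triangulations of projective spaces. We have not been able to check that reference, and do not use it.

In the first example, let $K$ be the Euclidean ball. Kabatiansky and Levenshtein [22] proved that $\Delta\le2^{-(0.599-o(1))d}$. At high accuracy, linear schemes therefore need at least $2^{(0.599-o(1))d}$ times as many measurements as continuous ones. Moreover, for $d\ge2$ and all sufficiently large $n$,

$$e_n^{\rm lin}=\Big(1+O\Big(\frac{\ln d}d\Big)\Big)\Big(\frac1{nv}\Big)^{1/d},\qquad e_n^{\rm con}=\Big(1+O\Big(\frac{\ln d}d\Big)\Big)\Big(\frac\Delta{nv}\Big)^{1/d}.$$

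Finding the leading constant of the manifold width as $d\to\infty$ is thus equivalent to finding the exponential order of the densest sphere packing. In contrast to the bandlimited case, the linear sampling rate exponentially exceeds the number of degrees of freedom.

In the second example, take $\rho(x,y)=d^{-1}\sum_i|x_i-y_i|$ on the cube. Then $W$ consists of the functions whose first partial derivatives are all bounded by $1/d$. Averaging the mutual distances of $n+1$ points, and applying Hoeffding's inequality to a random vertex, give respectively

$$r_n\le\frac{n+1}{4n},\qquad R_n\ge\frac12-\sqrt{\frac{\ln n}{2d}} .$$

By Theorem 4.3, polynomially many continuous measurements give error at most $1/4+o(1)$. By Theorem 3.3, any $e^{o(d)}$ nonadaptive random linear measurements give error at least $1/2-o(1)$. A single sample at the center already gives error $1/2$. So the factor 2 in (1.3) is asymptotically attained.

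Finally, some growth with $d$ is necessary in Theorem 4.3. On the Euclidean unit ball with $d\ge2$, we have $r_2=\sqrt3/2$. The Borsuk–Ulam theorem applied to linear functions gives $e_m^{\rm con}\ge1$ for $m<d$. For $\delta\le1/10$, the factor multiplying $n$ must therefore be at least $d/2$.

## 5 Conclusion and future work

Signals with bounded derivatives have two sampling rates. Up to the factors in (1.4), covering governs nonadaptive linear measurements, and packing governs continuous nonlinear ones. The rates agree for norms whose unit ball tiles space and differ exponentially for the Euclidean norm.

The polynomial factors have not been optimized, and the construction is not claimed to be computationally efficient. It remains open whether linear measurements can asymptotically beat hexagonal sampling in the Euclidean plane. The Kolmogorov widths, which lie between $e_n^{\rm con}$ and $R_n$, are also not determined by our results.

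## References

1. Landau, H.J.: Necessary density conditions for sampling and interpolation of certain entire functions. Acta Math. **117**, 37–52 (1967)
2. Yang, J., Tao, X.: Random sampling and approximation of signals with bounded derivatives. J. Inequal. Appl. (2019)
3. DeVore, R.A., Howard, R., Micchelli, C.: Optimal nonlinear approximation. Manuscr. Math. **63**, 469–478 (1989)
4. Kolmogorov, A.N., Tikhomirov, V.M.: ε-entropy and ε-capacity of sets in function spaces. Usp. Mat. Nauk **14**(2), 3–86 (1959)
5. Sukharev, A.G.: Optimal method of constructing best uniform approximations for functions of a certain class. USSR Comput. Math. Math. Phys. **18**(2), 21–31 (1978)
6. Pinkus, A.: n-Widths in Approximation Theory. Springer, Berlin (1985)
7. Siegel, J.W.: Sharp lower bounds on the manifold widths of Sobolev and Besov spaces. J. Complex. **85** (2024)
8. Krieg, D., Ullrich, M.: Approximation of functions: optimal sampling and complexity. arXiv:2602.02066 (2026)
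9. Kunsch, R.J.: High-dimensional function approximation: breaking the curse with Monte Carlo methods. arXiv:1704.08213 (2017)
10. Cohen, A., DeVore, R., Petrova, G., Wojtaszczyk, P.: Optimal stable nonlinear approximation. Found. Comput. Math. **22**, 607–648 (2022)
11. Aiyer, S., Mansour, Y., Moran, S., Shao, H., Waknine, T.: Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684 (2026)
12. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. V. École Polytechnique, Palaiseau (1981)
13. Freund, Y., Schapire, R.E.: Adaptive game playing using multiplicative weights. Games Econ. Behav. **29**, 79–103 (1999)
14. Naor, A., Ren, K.: Euclidean embedding, randomized clustering, and Lipschitz extension for finite and doubling subsets of $L_p$ when $p>2$. Preprint (2025)
15. Awerbuch, B.: Complexity of network synchronization. J. ACM **32**, 804–823 (1985)
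16. Gottlieb, L.-A., Kontorovich, A., Nisnevitch, P.: Near-optimal sample compression for nearest neighbors. IEEE Trans. Inf. Theory **64**, 4120–4128 (2018)
17. Lovász, L.: On the ratio of optimal integral and fractional covers. Discrete Math. **13**, 383–390 (1975)
18. Bar-Yossef, Z., Jayram, T.S., Kumar, R., Sivakumar, D.: An information statistics approach to data stream and communication complexity. J. Comput. Syst. Sci. **68**, 702–732 (2004)
19. Rogers, C.A.: Packing and Covering. Cambridge University Press, Cambridge (1964)
20. Gromov, M.: Dimension, non-linear spectra and width. In: Geometric Aspects of Functional Analysis. Lecture Notes in Math., vol. 1317, pp. 132–184. Springer, Berlin (1988)
21. Juutinen, P., Lindqvist, P.: On the higher eigenvalues for the ∞-eigenvalue problem. Calc. Var. Partial Differ. Equ. **23**, 169–192 (2005)
22. Kabatiansky, G.A., Levenshtein, V.I.: Bounds for packings on a sphere and in space. Probl. Inf. Transm. **14**, 1–17 (1978)
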